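# Competing with Multiple Reserves in Polynomial Time: The Threshold for Matroids Is $e/(e+1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a computationally efficient seller can compete with the best non-anonymous reserve prices in matroid environments. In each round the seller commits to a truthful auction of her choice and then faces adversarial valuations. Her benchmark is the revenue of the VCG mechanism with the best fixed reserves in hindsight. Roughgarden and Wang showed how to earn half of this benchmark. We prove that the optimal fraction is $\frac{e}{e+1}\approx 0.731$.

For every fixed $\epsilon>0$, we give a polynomial-time algorithm with vanishing $(\frac{e}{e+1}-\epsilon)$-regret in every matroid environment. It turns each point of a linear relaxation of the reserve price problem into an exactly truthful auction, without rounding it to reserve prices. Conversely, every larger fraction requires exponentially many queries to the matroid, whatever truthful auctions the seller runs. This lower bound is unconditional. The same threshold holds for learning from samples.

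## 1. INTRODUCTION

A seller who runs the same market many times would like to earn as much as she would with well-chosen reserve prices. The standard benchmark gives each bidder her own reserve, discards the bidders who miss their reserves, and runs the Vickrey-Clarke-Groves (VCG) mechanism on the rest. Such auctions are approximately optimal in many Bayesian settings [Hartline and Roughgarden 2009]. Roughgarden and Wang [2016] asked how well one can compete with them in polynomial time when there is no prior. The question has three versions.

*Offline optimization.* Given a list of valuation profiles, find the reserves with the largest total revenue. This problem is NP-hard [Paes Leme et al. 2016]. Roughgarden and Wang [2016] proved that it is hard to approximate better than $\frac{884}{885}$, and gave a $\frac12$-approximation for every matroid. The ratio has since been raised to $0.684$ for a single item [Derakhshan et al. 2019] and to $0.63$ for identical items [Derakhshan et al. 2021].

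*Batch learning.* Given samples from an unknown and possibly correlated distribution, do well on a fresh sample. Polynomially many samples suffice [Morgenstern and Roughgarden 2015], so the offline guarantees carry over.

*Online no-regret learning.* Choose each auction before seeing an adversarial profile. Roughgarden and Wang [2016] achieved the ratio $\frac12$ in every matroid and extended their hardness result to this setting. For a single item with bandit feedback, Niazadeh et al. [2021] achieved $\frac12$, and Quinn and Aggarwal [2026] achieved $\frac{n+1}{2n+1}$ with $n$ bidders. The ratio $1$ is attainable given an oracle for the NP-hard offline problem [Dudík et al. 2017].

To our knowledge, no published algorithm beats $\frac12$ for general matroids in any of the three versions.

The results above concern *proper* algorithms, which output reserve prices. In particular, the hardness proof of Roughgarden and Wang reads a solution to an NP-hard problem off the learner's reserves. It says nothing about a seller who cares only about revenue and is willing to run some other truthful auction. For such a seller, the known results leave open every answer between $\frac12$ and $1$.

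### 1.1. Our Results

We close this gap for matroids given by an independence oracle. Valuations lie in $[0,1]$, there are $n$ bidders and $T$ rounds, and regret is averaged over time.

**THEOREM 1.1.** *Consider online algorithms that may run any truthful mechanism in each round.*

1. *For every $\epsilon\in(0,\frac12)$, there is an algorithm whose $(\frac{e}{e+1}-\epsilon)$-regret is at most $K/\sqrt T$ in every matroid environment, where $K=(n\epsilon^{-1}\log T)^{O(\epsilon^{-4})}$. It runs in time $\mathrm{poly}(K)$ per round.*
2. *For every $\alpha>\frac{e}{e+1}$, there is a $c>0$ such that, for infinitely many $n$ and all $T\le 2^{cn}$, every algorithm that makes at most $2^{cn}$ oracle queries has $\alpha$-regret at least $cn$ on some input.*

The two parts are Theorems 4.1 and 5.3. Corollaries 4.2 and 5.4 give the same threshold for batch learning. Thus approximation is unavoidable in general matroids regardless of the auction format. On the other hand, the optimal fraction exceeds the ratios quoted above even for a single item.

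Our auctions are truthful in expectation and ex post individually rational. They are not VCG mechanisms with reserves, so we do not improve the offline ratios for computing reserves. The lower bound uses general matroids, and does not rule out better ratios for special or explicitly represented ones.

*Techniques and credits.* We learn over a constant level of the Sherali and Adams [1990] relaxation of the reserve price problem. Hazan et al. [2012] and Christiano [2014] used relaxations to avoid hardness in online prediction. The added difficulty in auctions is that a fractional solution must yield a truthful and feasible mechanism. Our main step constructs such a mechanism, together with a concave lower bound on its revenue.

As in lookahead auctions [Ronen 2001; Chawla et al. 2014], we price each bidder using the others' bids. We discount these prices by a log-uniform factor, a device from robust pricing [Bergemann and Schlag 2008]. The constant $\frac e{e+1}$ also arises in a different problem, as the limit of the guarantee of Chen et al. [2011] for single-item $k$-lookahead auctions. Our analysis uses the basis exchange argument of Roughgarden and Wang [2016] and the sampling argument of Karger et al. [1995]. Our hard matroids are a nested variant of the expander-based matroids of Balcan and Harvey [2011].

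## 2. PRELIMINARIES

### 2.1. Matroid Environments

The bidders form a set $E$ of size $n$. The sets that can win simultaneously are the independent sets of a matroid with rank function $\rho$. We assume that every singleton is independent. A set $X$ *spans* $i$ if $\rho(X+i)=\rho(X)$. A *circuit* is a minimal dependent set, and $\mathrm{cyc}(X)$ is the union of the circuits contained in $X$. We write $x^+=\max\{x,0\}$ and $\max\emptyset=0$, and $\mathbf 1_i$ for the $i$th unit vector.

Let $P$ be the convex hull of the independent sets. For $\mathbf c\ge0$, define
$$g(\mathbf c)=\max\Big\{\sum_i y_i:\mathbf y\in P,\ \mathbf y\le\mathbf c\Big\}.$$
When $c_i=0$, let $\mathrm{cap}_i(\mathbf c)=g(\mathbf c+\mathbf 1_i)-g(\mathbf c)$. We use the following standard facts about polymatroids (see [Schrijver 2003, Chapters 40, 44 and 45]).

**PROPOSITION 2.1.**

(a) *We have $g(\mathbf c)=\min_{X\subseteq E}\{\rho(X)+\sum_{i\notin X}c_i\}$. A minimizer, and a decomposition of any point of $P$ into independent sets, can be found in polynomial time.*

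(b) *Consider a finite set of "pieces" $a$, each with an owner $i(a)\in E$ and a mass $u_a\ge0$. The function $f(X)=g(\sum_{a\in X}u_a\mathbf 1_{i(a)})$ is monotone and submodular. Its marginal values along any ordering of the pieces form a vector in*
$$P(\mathbf u)=\Big\{\mathbf y: 0\le \mathbf y\le \mathbf u,\ \sum_a y_a\mathbf 1_{i(a)}\in P\Big\}.$$
*For nonnegative weights, ordering by nonincreasing weight gives a maximum-weight vector in $P(\mathbf u)$.*

(c) *If $c_i=0$ and $0\le x\le1$, then $g(\mathbf c+x\mathbf 1_i)-g(\mathbf c)=\min\{x,\mathrm{cap}_i(\mathbf c)\}$. The value $\mathrm{cap}_i(\mathbf c)$ is nonincreasing in $\mathbf c$, and equals $1$ if the support of $\mathbf c$ does not span $i$.*

### 2.2. Truthful Mechanisms and Regret

A randomized mechanism is *truthful* if bidding her valuation maximizes each bidder's expected utility, whatever the others bid. We also require that winners pay between $0$ and their bids, and that losers pay nothing.

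Suppose that the winning probabilities $\mathbf y$ always lie in $P$, and that $y_i$ is nondecreasing in $i$'s bid. By Myerson [1981], we obtain a truthful mechanism by charging $i$ the expected payment
$$\int_0^{v_i}\big(y_i(v_i,\mathbf v_{-i})-y_i(s,\mathbf v_{-i})\big)\,ds.\tag{1}$$
To do so, we charge her this amount divided by $y_i(\mathbf v)$ when she wins.

Let $\mathrm{Rev}(\mathbf r,\mathbf v)$ be the revenue of the VCG mechanism with reserves $\mathbf r$ on the profile $\mathbf v$. In the online problem, an adversary fixes a matroid and profiles $\mathbf v^1,\dots,\mathbf v^T\in[0,1]^n$. In round $t$ the algorithm commits to a truthful mechanism, sees $\mathbf v^t$, and earns revenue $\mathrm{ALG}_t$. Its *$\alpha$-regret* is
$$\alpha\cdot\max_{\mathbf r}\frac1T\sum_{t}\mathrm{Rev}(\mathbf r,\mathbf v^t)-\frac1T\sum_t\mathbb E[\mathrm{ALG}_t].$$
Running times and query counts include the work of executing the mechanisms.

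### 2.3. The VCG Mechanism and Its Revenue

Order the bidders by decreasing valuation, breaking ties by index. Without reserves, the set $W$ of VCG winners consists of the bidders not spanned by those *ahead* of them in this order. We call the bidders outside $W$ *losers*.

Let $W_{-i}$ be the set of winners when $i$ is absent. If $W_{-i}+i$ is independent, put $C_i=\emptyset$ and $p_i=0$. Otherwise let $C_i+i$ be its unique circuit, with $i\notin C_i$, and put $p_i=\min_{k\in C_i}v_k$. Both $C_i$ and $p_i$ depend only on $\mathbf v_{-i}$, and a winner $i$ pays $p_i$. Define
$$w_i=\min\{v_i,p_i\},\qquad V_s=\{i:v_i\ge s\},\qquad Z(\mathbf v)=\mathrm{Rev}(\mathbf 0,\mathbf v)=\sum_{k\in W}p_k .$$

**PROPOSITION 2.2.** *The following hold for every nonnegative profile and every $s>0$.*

(a) *The set $V_s-i$ spans $i$ if and only if $s\le p_i$. Hence $\mathrm{cyc}(V_s)=\{i:w_i\ge s\}$.*

(b) *If $i\in W$ then $v_i\ge p_i$. If $i\notin W$ then $v_i\le p_i$, and $C_i$ consists of members of $W$ ahead of $i$.*

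(c) *If $k\in W$ then $p_k=\max\{v_j:j\notin W,\ k\in C_j\}$.*

(d) *We have $Z(\mathbf v)=\int_0^\infty\rho(\mathrm{cyc}(V_s))\,ds$, and $\sum_{i\in I}w_i\le Z(\mathbf v)$ for every independent set $I$.*

(e) *For every independent set $B$ there is an injection $\mu:B\setminus W\to W\setminus B$ with $\mu(i)\in C_i$.*

PROOF. The set $W_{-i}\cap V_s$ is a basis of $V_s-i$, which gives (a). Part (b) follows from the definition of $W$.

The set $W\cap V_s$ is a basis of $V_s$, and $\mathrm{cyc}(V_s)$ is the union of its fundamental circuits $C_j+j$. This gives (c). It also shows that $W\cap\mathrm{cyc}(V_s)$ is a basis of $\mathrm{cyc}(V_s)$, which with (a) gives (d).

For (e), extend $B$ to a basis using members of $W$, and apply bijective basis exchange [Schrijver 2003, Corollary 39.12a]. □

With reserves $\mathbf r$, the *active* bidders are $A=\{i:r_i\le v_i\}$. The winners are the VCG winners $B$ of the matroid restricted to $A$. Each pays $\max\{r_i,p_i^A\}$, where $p_i^A\le p_i$ is her VCG price in this restriction.

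**LEMMA 2.3.** *Let $X_s(\mathbf r,\mathbf v)=\mathrm{cyc}(A\cap V_s)\cup\{i\in A:r_i\ge s\}$. Then $\mathrm{Rev}(\mathbf r,\mathbf v)=\int_0^\infty\rho(X_s(\mathbf r,\mathbf v))\,ds$.*

PROOF. The winners who pay at least $s$ are those in $B\cap X_s$. The set $B$ contains a basis of $\mathrm{cyc}(A\cap V_s)$ and every other member of $A\cap V_s$. So $B\cap X_s$ is a basis of $X_s$. □

## 3. FROM FRACTIONAL RESERVES TO TRUTHFUL AUCTIONS

Fix an integer $L\ge 6$, and set
$$q=1-\tfrac1L,\qquad \Lambda=q^{-L}\ge e,\qquad D=(L+1)L^3,\qquad \Gamma=\{0\}\cup\{q^j:0\le j\le\lceil L\ln T\rceil\}.$$
Our auctions first round every bid down to the grid $\Gamma$. In this section all valuations and reserves lie in $\Gamma$.

A *fractional reserve vector* $\theta$ assigns a distribution over $\Gamma^J$ to every set $J$ of at most $D+1$ bidders, so that these distributions have consistent marginals. Fractional reserve vectors form a polytope $\Theta$. Each $\mathbf r\in\Gamma^n$ gives a point $\theta_{\mathbf r}\in\Theta$ consisting of point masses. For an event that involves at most $D+1$ reserves, the probability $\Pr_\theta$ is well defined and linear in $\theta$.

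### 3.1. Warm-Up: Random Discounts

Draw a *discount* $\lambda$ uniformly from $\{1,q,\dots,q^{L-1}\}$. Note that $\lambda>1/\Lambda$.

**LEMMA 3.1.** *For $v,\tau\in\Gamma$ with $v>0$,*
$$\mathbb E_\lambda\big[\lambda\tau\cdot\mathbb 1\{\lambda\tau\le v\}\big]=\big(\min\{v,\tau\}-\tau/\Lambda\big)^+=(v-\tau/\Lambda)^+-(v-\tau)^+ .$$

PROOF. The case $\tau=0$ is trivial. Otherwise write $\min\{1,v/\tau\}=q^j$. The expectation is $\frac\tau L\sum_{j\le l<L}q^l=\tau(q^j-q^L)^+$. For the second equality, consider the cases $\tau\le v$ and $\tau>v$. □

This lemma explains the constant. Suppose that we had an overestimate $\tau_i$ of each winner's payment under the best reserves. Offering her the price $\lambda\tau_i$ would recover that payment, less at most $\tau_i/e$. If some second auction earned the sum of the overestimates, then mixing the two auctions in the proportions $e:1$ would cancel the loss.

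The price $p_i$ is an overestimate. However, it is too large for a loser who wins only because some member of $C_i$ misses her reserve. We cannot check all of $C_i$, because $\theta$ describes only $D+1$ reserves at a time. We will therefore check only those members of $C_i$ on which few other losers depend. The second auction will collect extra revenue from the remaining members.

### 3.2. Two Random Samples

Let $N$ contain each bidder with probability $1/L$, and let $\Pi$ contain each bidder with probability $1/L^2$, all independently. Bidders in $N$ are exempt from their reserves: *in every probability or expectation under $\theta$, the reserves of $N$ are overwritten with $0$.*

A bidder is a *contender* if she is not spanned by the members of $N$ ahead of her. Let $Q\supseteq W$ be the set of contenders. For every bidder $i$ and every loser $j$, put
$$h_i=\min\{\Lambda v_i,p_i\},\qquad 
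\sigma_j=\begin{cases}h_j&\text{if }j\in\Pi\cap Q,\\ v_j&\text{otherwise.}\end{cases}$$
Then $v_j\le\sigma_j\le p_j$. Next define
$$\begin{aligned}
b_k&=\max\{\sigma_j: j\notin W,\ k\in C_j\}&&(k\in W),\\
\beta_{ik}&=\max\{\sigma_j: j\notin W,\ k\in C_j,\ j\text{ is ahead of }i\}&&(k\in C_i),\\
O_i&=\{k\in C_i:\beta_{ik}<h_i\}.
\end{aligned}$$
By Proposition 2.2(c), $b_k\ge p_k$. In words, $b_k$ is the price that the losers support for $k$ once those in $\Pi\cap Q$ have their bids multiplied by $\Lambda$. The set $O_i$ contains the members of $C_i$ whose reserves we need to check.

A bidder $i\in Q\setminus W$ is *exceptional* if $|O_i|>D$. A contender is *regular* if she is not exceptional and $v_i>0$.

**LEMMA 3.2.** *For every profile $\mathbf v$,*
$$\mathbb E\sum_{i\in\Pi\cap Q}w_i\le \frac{Z(\mathbf v)}L\qquad\text{and}\qquad\mathbb E\sum_{i\text{ exceptional}}v_i\le \frac{Z(\mathbf v)}L .$$

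PROOF. The events $i\in Q$ and $i\in N$ are independent, and $Q\cap N$ is an independent set of the matroid. By Proposition 2.2(d),
$$\mathbb E\sum_{i\in Q}w_i=L\cdot\mathbb E\sum_{i\in Q\cap N}w_i\le LZ(\mathbf v).$$
The first bound follows because $\Pi$ is independent of $Q$.

For the second bound, fix $N$ and $k\in W$. Suppose that $i\in Q\setminus W$ has $k\in O_i$. Then $0<v_i\le p_k$, so $h_i\le\Lambda p_k$. We also have $h_i\ge p_k$. This is immediate if $v_i=p_k$. Otherwise the loser who sets $p_k$ is ahead of $i$, and $h_i>\beta_{ik}\ge p_k$. So $h_i$ is one of the $L+1$ powers of $q$ in $[p_k,\Lambda p_k]$.

For each such power $h$, list in order the bidders $i\in Q\setminus W$ with $k\in C_i$ and $h_i=h$. This list does not depend on $\Pi$. Every bidder $i$ after its first member in $\Pi$ has $\beta_{ik}\ge h$, and hence $k\notin O_i$. So in expectation at most $L^2$ bidders on the list have $k\in O_i$. Summing over $h$ and $k$ gives
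$$\mathbb E\sum_{i\in Q\setminus W}v_i|O_i|\le(L+1)L^2\sum_{k\in W}p_k .$$
Dividing by $D$ completes the proof. □

### 3.3. The Promotion Auction

**Promotion Auction** (given $N$ and $\Pi$)

1. Set $v'_j=\Lambda v_j$ for $j\in\Pi\cap Q$, and $v'_j=v_j$ for all other $j$.
2. Compute the VCG winners for $\mathbf v'$, and serve those who are not in $\Pi$.
3. Charge the payments (1).

**LEMMA 3.3.** *The promotion auction is truthful, and its revenue satisfies*
$$\mathrm{Prom}(\mathbf v)\ \ge\ \sum_{k\in W}b_k-\Lambda\sum_{i\in\Pi\cap Q}w_i .$$

PROOF. Members of $\Pi$ are never served. When a bidder $i\notin\Pi$ raises her bid, the set $Q-i$ can only shrink, so the other coordinates of $\mathbf v'$ can only decrease. The allocation is therefore monotone.

Use primes for quantities computed from $\mathbf v'$. If a served bidder $i$ lowers her bid below $p_i'$, the other coordinates of $\mathbf v'$ can only increase, so she loses. Thus she pays at least $p_i'$, and the revenue is at least $Z(\mathbf v')-\sum_{i\in W'\cap\Pi}w_i'$.

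A bidder outside $Q$ is spanned by bidders who remain ahead of her in $\mathbf v'$, so $W'\subseteq Q$. Also $w_i'\le\Lambda w_i$, because $V'_s\subseteq V_{s/\Lambda}$. The subtracted sum is therefore at most $\Lambda\sum_{i\in\Pi\cap Q}w_i$.

Finally, if $b_k\ge s>0$, then some loser $j$ has $k\in C_j$ and $\sigma_j\ge s$. The circuit $C_j+j$ lies in $V'_s$, so $k\in\mathrm{cyc}(V'_s)$. Since $W$ is independent, $\rho(\mathrm{cyc}(V_s'))\ge|\{k\in W:b_k\ge s\}|$. Integrating over $s$ gives $Z(\mathbf v')\ge\sum_{k\in W} b_k$. □

### 3.4. The Discount Auction

Say that a quantity attached to bidder $j$ is *determined from above* if, for fixed $\theta,N,\Pi,\lambda$, it depends only on $v_j$ and on the identities and bids of the bidders ahead of $j$. Membership in $W$ and in $Q$ is determined from above. By Proposition 2.2(b), so are $C_j$, $p_j$, $\sigma_j$, $\beta_{jk}$ and $O_j$ when $j$ is a loser.

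Fix $\mathbf v_{-i}$, and write $\beta_{ik}(z)$ and $O_i(z)$ for the values at the profile $(z,\mathbf v_{-i})$. As $z$ rises, the set of bidders ahead of $i$ shrinks, and nothing determined from above changes for those who remain. Hence $\beta_{ik}(z)$ is nonincreasing in $z$. The sets $O_i(z)$ therefore form an increasing chain that starts at $O_i(0)=\emptyset$.

Let $J_i$ be the largest set in this chain with at most $D$ elements. It depends on the bids only through $\mathbf v_{-i}$. Define
$$\phi_i(z,\mathbf r)=\min\Big(\{p_i\}\cup\{\beta_{ik}(z):k\in J_i,\ r_k>v_k\}\Big).$$
This quantity is nonincreasing in $z$ and involves at most $D$ reserves.

**Discount Auction** (given $\theta$, $N$, $\Pi$ and $\lambda$)

1. The *demand* of a contender $i$ with $v_i>0$ is $x_i=\Pr_\theta[\,r_i\le v_i\text{ and }\lambda\phi_i(v_i,\mathbf r)\le v_i\,]$. All other bidders have demand $0$.
2. The *claim* of $i$ is $c_i=1$ if she is exceptional, and $c_i=x_i$ otherwise.
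3. Let $\mathbf c^{<i}$ be the vector of claims of the bidders ahead of $i$, with zeros elsewhere. Serve $i$ with probability $y_i=\min\{x_i,\mathrm{cap}_i(\mathbf c^{<i})\}$.
4. Charge the payments (1).

**LEMMA 3.4.** *For every $\theta\in\Theta$, the discount auction is feasible and truthful.*

PROOF. By Proposition 2.1(b,c), the vector with entries $\min\{c_i,\mathrm{cap}_i(\mathbf c^{<i})\}$ lies in $P$. It dominates $\mathbf y$, so $\mathbf y\in P$.

We next show that every claim $c_j$ is determined from above. This is clear unless $j$ is regular. If $j\in W$ is regular, then $\lambda\phi_j\le p_j\le v_j$, so $c_j=\Pr_\theta[r_j\le v_j]$.

If $j$ is a regular loser, then $O_j\subseteq J_j$. Each $k\in J_j\setminus O_j$ has either $\beta_{jk}\ge p_j$ or $\lambda\beta_{jk}\ge\lambda\Lambda v_j>v_j$. In both cases $k$ has no effect on the event $\lambda\phi_j\le v_j$. We may therefore replace $J_j$ by $O_j$ in the definition of $x_j$, and so $c_j$ is determined from above.

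Now let $i$ raise her bid. The vector $\mathbf c^{<i}$ changes only by having some entries set to zero, so $\mathrm{cap}_i(\mathbf c^{<i})$ does not decrease. A contender remains a contender, and $\phi_i$ does not increase, so $x_i$ does not decrease. Hence $y_i$ is monotone. □

### 3.5. A Concave Lower Bound on Revenue

Fix $\mathbf v$, $N$ and $\Pi$. For a regular bidder $i$ and reserves with $r_i\le v_i$, define
$$\tau_i(\mathbf r)=\min\Big(\{p_i\}\cup\big\{\max\{z,\phi_i(z,\mathbf r)\}:z\in\Gamma,\ r_i\le z\le v_i\big\}\Big)\in\Gamma .$$
This plays the role of the overestimate in Section 3.1. The definition and the monotonicity of $\phi_i$ give
$$r_i\le z\le v_i\ \text{ and }\ \lambda\phi_i(z,\mathbf r)\le z\quad\Longrightarrow\quad\lambda\tau_i(\mathbf r)\le z,\tag{2}$$
$$\phi_i(v_i,\mathbf r)\le\tau_i(\mathbf r)\le\max\{v_i,\phi_i(v_i,\mathbf r)\}.\tag{3}$$

We now split bidders into pieces. A regular bidder $i$ owns one piece $a$ of each *type* $\tau_a\in\Gamma$, with mass
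$$u_a(\theta)=\Pr\nolimits_\theta[\,r_i\le v_i\text{ and }\tau_i(\mathbf r)=\tau_a\,].$$
An exceptional bidder owns a single piece, of type $0$ and mass $1$. Write $v_a$ for the valuation of the owner of $a$, and let $\omega_a=v_a-\tau_a/\Lambda$. Define
$$U(\theta)=\sum_{i\in W}\mathbb E_\theta\big[(r_i-p_i)^+\mathbb 1\{r_i\le v_i\}\big]
+\max_{\mathbf y\in P(\mathbf u(\theta))}\sum_a\omega_a^+y_a
-\sum_a u_a(\theta)(v_a-\tau_a)^+ .\tag{4}$$
The masses are affine in $\theta$. The middle term is the value of a linear program with the masses on its right-hand side. So $U$ is concave on $\Theta$.

The auction serves pieces in order of valuation, whereas the maximum in (4) orders them by $\omega_a$. The next lemma shows that this difference costs nothing.

**LEMMA 3.5 (REORDERING LEMMA).** *Let $f$ be a submodular function on pieces with $f(\emptyset)=0$. Let $\prec$ and $\prec^*$ be linear orders such that $a\prec a'$ and $\tau_a<\tau_{a'}$ together imply $a\prec^*a'$. Let $S$ be any set of pieces. For $a\in S$, let $y_a$ be the marginal value of $a$ given its $\prec$-predecessors in $S$, and let $y_a^*$ be its marginal value given all of its $\prec^*$-predecessors. Then*
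$$\sum_{a\in S}\tau_ay_a\ge\sum_{a\in S}\tau_ay_a^*.$$

PROOF. It suffices to show that $y(X)\ge y^*(X)$ for each set $X=\{a\in S:\tau_a\ge s\}$, and then integrate over $s>0$. Let $Y$ consist of the members of $S\setminus X$ that $\prec$-precede some member of $X$. Then $X\cup Y$ is a $\prec$-prefix of $S$, so $y(X)+y(Y)=f(X\cup Y)$.

List $X\cup Y$ in a third order, as follows. Go through $X$ in the order $\prec^*$. Just before listing $a\in X$, list in the order $\prec$ all unlisted members of $Y$ that $\prec$-precede $a$.

By the hypothesis on the two orders, everything listed before a member of $X$ precedes it in $\prec^*$. By construction, everything listed before a member of $Y$ precedes it in $\prec$. By submodularity, the marginal values along the third order are at least $y^*$ on $X$ and at least $y$ on $Y$. They sum to $f(X\cup Y)$, so $y^*(X)+y(Y)\le y(X)+y(Y)$. □

**LEMMA 3.6.** *For every $\theta\in\Theta$, the expected revenue of the discount auction, averaged over $\lambda$, is at least $U(\theta)$.*

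PROOF. Fix $\lambda$, and call a piece *accepted* if $\lambda\tau_a\le v_a$. By (2) and (3), the accepted pieces of each bidder $i$ have total mass $c_i$.

Let $\prec$ order the pieces as their owners are ordered, and by increasing type within each owner. Let $f$ be as in Proposition 2.1(b). For an accepted piece $a$, let $y^\lambda_a$ be its marginal value given its accepted predecessors.

Consider a regular bidder $i$. For $s\le v_i$, let $m_i(s)$ be the total mass of her pieces with $\lambda\tau_a\le s$. By Proposition 2.1(c), the sum of $y^\lambda_a$ over these pieces is $\min\{m_i(s),\mathrm{cap}_i(\mathbf c^{<i})\}$. At $s=v_i$ this equals $y_i(\mathbf v)$.

If she instead bids $s<v_i$, her bid is rounded down and her demand is at most $m_i(s)$, by (2). Her capacity is at most $\mathrm{cap}_i(\mathbf c^{<i})$, by the proof of Lemma 3.4. So the integrand in (1) is at least the sum of $y_a^\lambda$ over her accepted pieces with $\lambda\tau_a>s$. Each of her accepted pieces of positive mass has $\lambda\tau_a\le w_i$. The part of the integral over $[0,w_i]$ is therefore at least the sum of $\lambda\tau_ay_a^\lambda$ over her accepted pieces.

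If $v_i>p_i$, then $i\in W$, her capacity is $1$, and $y_i(\mathbf v)=\Pr_\theta[r_i\le v_i]$. For $s\in(p_i,v_i)$, the integrand is then at least $\Pr_\theta[s<r_i\le v_i]$. These parts of the integrals pay for the first term of (4).

It remains to account for the other two terms. Let $\prec^*$ order all pieces by nonincreasing $\omega_a$, and let $\mathbf y^*\le\mathbf u$ be the corresponding vector of marginal values. It attains the maximum in (4). If $a\prec a'$ and $\tau_a<\tau_{a'}$, then $\omega_a>\omega_{a'}$, so Lemma 3.5 applies with $S$ the set of accepted pieces. Since $\mathbf y^*$ does not depend on $\lambda$, Lemma 3.1 gives
$$\mathbb E_\lambda\sum_{a\text{ accepted}}\lambda\tau_ay_a^\lambda
\ \ge\ \sum_a y_a^*\,\mathbb E_\lambda\big[\lambda\tau_a\mathbb 1\{\lambda\tau_a\le v_a\}\big]
\ \ge\ \sum_a\omega_a^+y_a^*-\sum_au_a(v_a-\tau_a)^+ .\qquad\square$$

### 3.6. Comparison with Reserve Prices

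**LEMMA 3.7.** *If $\mathbf r\in\Gamma^n$ is zero on $N$, then*
$$U(\theta_{\mathbf r})\ \ge\ \mathrm{Rev}(\mathbf r,\mathbf v)-\frac1\Lambda\sum_{k\in W}b_k-2\sum_{i\text{ exceptional}}v_i .$$

PROOF. Let $A$ and $B$ be the active bidders and the winners under $\mathbf r$. We have $W\cap A\subseteq B$. We also have $B\subseteq Q$, because $N\subseteq A$. Let $B_0$ be the set of regular members of $B$. An active regular bidder has all of her unit mass on the piece of type $\tau_i=\tau_i(\mathbf r)$, and an inactive one has no mass. Put $\pi_i=\max\{r_i,p_i^A\}$.

*Step 1: every active regular bidder has $\tau_i\ge\min\{\pi_i,p_i\}$.* By the definitions of $\tau_i$ and $\phi_i$, it suffices to show that $p_i^A\le\max\{z,\beta_{ik}(z)\}$ for every $z\in\Gamma$ and every inactive $k\in C_i$.

Let $s=p_i^A$ and suppose that $s>z$. Since $k$ is inactive, $V_s-i-k$ spans $i$. This set also contains $C_i-k$, so it spans $k$. Now consider the profile $(z,\mathbf v_{-i})$. There $i$ is a loser because $z<p_i$, so $k$ is a winner, and her price is at least $s$. By Proposition 2.2(c), some loser $j$ with valuation at least $s$ has $k\in C_j$. This $j$ is ahead of $i$, so $\beta_{ik}(z)\ge s$.

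*Step 2: $\sum_{i\in B_0}\min\{\tau_i,\Lambda v_i\}\le\sum_{k\in W}b_k$.* For $i\in B_0\cap W$ we have $\tau_i\le p_i\le b_i$. For $i\in B_0\setminus W$, let $k=\mu(i)\in C_i$ be given by Proposition 2.2(e). Then $k\in W\setminus B$, so $k$ is inactive. Both $v_i$ and $\beta_{ik}$ are at most $b_k$.

If $k\in O_i\subseteq J_i$, then (3) gives $\tau_i\le\max\{v_i,\beta_{ik}\}\le b_k$. Otherwise $\min\{\tau_i,\Lambda v_i\}\le h_i\le\beta_{ik}\le b_k$. No member of $W$ is charged twice, which proves the inequality.

*Step 3: evaluating (4).* Use as $\mathbf y$ the indicator of the unit-mass pieces of $B_0$. By Step 1, an active regular bidder with $\tau_i<v_i$ has $p_i^A<v_i$, and so belongs to $B_0$. Thus only $B_0$ and the exceptional bidders contribute to the last term of (4). By the second equality in Lemma 3.1, the last two terms of (4) sum to at least
$$\sum_{i\in B_0}\big(\min\{v_i,\tau_i\}-\tau_i/\Lambda\big)^+-\sum_{i\text{ exceptional}}v_i .$$
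Each term of the first sum is at least $\min\{v_i,\tau_i\}-\min\{\tau_i,\Lambda v_i\}/\Lambda$. For $i\in B_0$ we have $\pi_i\le v_i$, so Step 1 gives
$$\pi_i=\min\{\pi_i,p_i\}+(r_i-p_i)^+\le\min\{v_i,\tau_i\}+(r_i-p_i)^+ .$$
An active bidder with $r_i>p_i$ lies in $W$, so the first term of (4) covers the amounts $(r_i-p_i)^+$. With Step 2, this shows that
$$U(\theta_{\mathbf r})\ge\sum_{i\in B_0}\pi_i-\frac1\Lambda\sum_{k\in W}b_k-\sum_{i\text{ exceptional}}v_i .$$
Each member of $B\setminus B_0$ is exceptional or has valuation $0$, and pays at most her valuation. The lemma follows. □

**THEOREM 3.8.** *For all $\mathbf r,\mathbf v\in\Gamma^n$,*
$$\mathbb E_{N,\Pi}\Big[U(\theta_{\mathbf r})+\tfrac1\Lambda\mathrm{Prom}(\mathbf v)\Big]\ \ge\ q\cdot\mathrm{Rev}(\mathbf r,\mathbf v)-\tfrac3LZ(\mathbf v).$$

PROOF. Let $\mathbf r^N$ be $\mathbf r$ with the reserves of $N$ set to zero, so that $U(\theta_{\mathbf r})=U(\theta_{\mathbf r^N})$. Add the bound of Lemma 3.7 to $1/\Lambda$ times the bound of Lemma 3.3. The terms $b_k$ cancel, and Lemma 3.2 bounds the expected remaining losses by $3Z(\mathbf v)/L$.

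Finally, $X_s(\mathbf r^N,\mathbf v)\supseteq X_s(\mathbf r,\mathbf v)\setminus N$, and each element of a basis of $X_s(\mathbf r,\mathbf v)$ avoids $N$ with probability $q$. Lemma 2.3 gives $\mathbb E\,\mathrm{Rev}(\mathbf r^N,\mathbf v)\ge q\,\mathrm{Rev}(\mathbf r,\mathbf v)$. □

## 4. LEARNING ALGORITHMS

### 4.1. The Online Algorithm

The polytope $\Theta$ lies in $[0,1]^\Delta$, where $\Delta\le(n|\Gamma|+1)^{D+1}$. We run gradient ascent over $\Theta$ on the concave functions $U$.

**Online Algorithm**

Set $L=\lceil5/\epsilon\rceil$ and $\eta=1/(n\lceil\sqrt T\rceil)$. In each round $t=1,\dots,T$:

1. Let $\theta^t$ be the Euclidean projection of $\eta\sum_{t'<t}\gamma^{t'}$ onto $\Theta$.
2. Draw fresh $N$, $\Pi$ and $\lambda$.
3. With probability $\frac{\Lambda}{\Lambda+1}$, run the discount auction for $\theta^t$. Otherwise run the promotion auction.
4. Let $U_t$ be the function (4) for $N$, $\Pi$ and the rounded bids. Compute a supergradient $\gamma^t$ of $U_t$ at $\theta^t$, as in the proof below.

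**THEOREM 4.1.** *The algorithm runs a truthful mechanism in each round, takes time $\mathrm{poly}(n,\Delta)$ per round, and has $(\frac e{e+1}-\epsilon)$-regret $O(n\Delta/\sqrt T)$.*

PROOF. Truthfulness follows from Lemmas 3.3 and 3.4, since the choices in Steps 1–3 do not depend on the current bids. Allocations are computed using Proposition 2.1(a), and each payment requires at most $|\Gamma|$ of them. The projection is a convex quadratic program of size polynomial in $n$ and $\Delta$.

By Proposition 2.1(b), the middle term of (4) equals $\int_0^1f(\{a:\omega_a\ge s\})\,ds$. By Proposition 2.1(a), each integrand is a minimum of affine functions of the masses, with coefficients in $\{0,1\}$. Fixing the minimizers at $\theta^t$ gives an affine upper bound on $U_t$ that is tight at $\theta^t$. Let $\gamma^t$ be its gradient. Each bidder contributes at most $2$ in absolute value to each coordinate, so $\|\gamma^t\|^2\le4n^2\Delta$.

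The standard bound for gradient ascent with lazy projections [Zinkevich 2003] now gives, for every $\theta\in\Theta$ and every outcome of the random draws,
$$\sum_tU_t(\theta)-\sum_tU_t(\theta^t)\le\sum_t\langle\gamma^t,\theta-\theta^t\rangle\le\frac{\|\theta\|^2}{2\eta}+\eta\sum_t\|\gamma^t\|^2=O(n\Delta\sqrt T).\tag{5}$$

Let $\mathbf r$ be the best reserves in hindsight, with total revenue $\mathrm{OPT}$. Use bars to denote rounding down to $\Gamma$. Rounding keeps active bidders active, and it maps each $x\in[1/T,1]$ to at least $qx$. So $X_s(\mathbf r,\mathbf v)\subseteq X_{qs}(\bar{\mathbf r},\bar{\mathbf v})$ for $s\ge1/T$, and Lemma 2.3 gives
$$\mathrm{Rev}(\bar{\mathbf r},\bar{\mathbf v}^t)\ge q\,\mathrm{Rev}(\mathbf r,\mathbf v^t)-n/T .$$
By Proposition 2.2(d), we also have $\sum_tZ(\bar{\mathbf v}^t)\le\sum_tZ(\mathbf v^t)\le\mathrm{OPT}$.

Now apply Lemma 3.6, then (5) with $\theta=\theta_{\bar{\mathbf r}}$, and then Theorem 3.8:
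$$\begin{aligned}
\sum_t\mathbb E[\mathrm{ALG}_t]&\ge\frac\Lambda{\Lambda+1}\sum_t\mathbb E\Big[U_t(\theta^t)+\tfrac1\Lambda\mathrm{Prom}(\bar{\mathbf v}^t)\Big]\\
&\ge\frac\Lambda{\Lambda+1}\Big(q^2-\frac3L\Big)\mathrm{OPT}-O(n\Delta\sqrt T).
\end{aligned}$$
The theorem follows because $\Lambda\ge e$ and $q^2-3/L\ge1-5/L\ge1-\epsilon$. □

The polytope $\Theta$ does not depend on the matroid. So the same proof applies when each round has its own matroid.

### 4.2. Consequences for Batch Learning

**COROLLARY 4.2.** *Fix $\epsilon>0$. For every $\zeta>0$ and every distribution $F$ on $[0,1]^n$, one can use $\mathrm{poly}(n,1/\zeta)$ samples and time to compute a polynomial-time truthful mechanism with expected revenue at least*
$$\Big(\frac e{e+1}-\epsilon\Big)\sup_{\mathbf r}\mathbb E_{\mathbf v\sim F}\,\mathrm{Rev}(\mathbf r,\mathbf v)-\zeta .$$
*The expectation includes the randomness of the samples.*

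PROOF. Run the online algorithm on $T$ samples, and output the mechanism from a uniformly random round. The mechanism of round $t$ is independent of $\mathbf v^t$. So the output's expected revenue on $F$ equals the algorithm's expected average revenue. Apply Theorem 4.1, with $T$ large enough that the regret is at most $\zeta$. □

## 5. LOWER BOUNDS

We draw independent valuations from an equal-revenue distribution, which limits what any truthful mechanism can earn. We then add dependent sets to a uniform matroid. These sets create competition among a secret group of bidders on exactly the profiles that were drawn. The best reserves in hindsight profit from this competition, but an algorithm that makes few queries cannot detect it.

### 5.1. A Matroid with Hidden Competition

Fix a large integer $m$, and then a constant $\xi>0$ that is sufficiently small in terms of $m$. Let $\delta=1/m$, and let $a_j=e^{j\delta}$ for $1\le j\le m-1$. Let $n=100k$, where $k$ is large. Constants in asymptotic notation may depend on $m$ and $\xi$.

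Let $S$ contain each bidder independently with probability $1/e$. Independently, draw each $x_i^t$ uniformly from $(0,100]$, and set $v_i^t=\min\{1,\delta/x_i^t\}$. Define
$$H_j^t=\{i\in S:x_i^t\le a_j\},\qquad G^t=\{i\notin S:x_i^t\le\delta\}.$$
We call the sets $H_j^t$ *hidden*. The draw is *good* if the following hold for all $j$ and all $t\ne t'$:

1. $|H_j^t|$ is within $\xi k$ of $a_jk/e$, and $|G^t|$ is within $\xi k$ of $(1-1/e)\delta k$.
2. $|H_{m-1}^t\cap H_{m-1}^{t'}|\le0.03k$.
3. At least $(1+\delta/2)k$ bidders have $x_i^t\le a_1$.

All of these counts are binomial. In the first condition the means are the stated values. In the second the mean is at most $ek/100<0.028k$, and in the third it is at least $(1+\delta)k$. By Chernoff and union bounds, the draw is good with probability $1-e^{-\Omega(k)}$, provided that $T\le2^{cn}$ for a small enough $c>0$.

In a good draw, $|H_1^t|\ge k/e$ and $|H_{j+1}^t\setminus H_j^t|=\Omega(k)$. Also $|H_{m-1}^t\cup G^t|\le k$, because $e^{-\delta}+(1-1/e)\delta<1$.

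Given a good draw, declare $I$ independent if $|I|\le k$ and
$$\Big|\Big(\bigcup\mathcal F\Big)\setminus I\Big|\ge|\mathcal F|\quad\text{for every family }\mathcal F\text{ of at most }4m\text{ hidden sets.}\tag{6}$$

**LEMMA 5.1.** *This defines a matroid in which every singleton is independent. Every set $X$ with $|X|\le k$ has $\rho(X)\ge|X|-2m$. Moreover, $\mathrm{cyc}(H_j^t)=H_j^t$ for all $j$ and $t$.*

PROOF. The system is downward closed. It contains all singletons, because each hidden set has $\Omega(k)$ elements.

Fix an independent set $I$, and call a family in (6) *tight* if equality holds. A family of $2m$ or more hidden sets involves at least three rounds, so its union has size at least $3k/e-0.09k>k+4m$. Tight families therefore have fewer than $2m$ members, and (6) applies to the union and the intersection of any two of them. The slack in (6) is submodular in $\mathcal F$, so the union of two tight families is tight.

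Let $\mathcal F^*$ be the largest tight family, which may be empty, and let $Y=\bigcup\mathcal F^*$. If $|I|<k$ and $i\notin I$, then $I+i$ is independent exactly when $i\notin Y$.

Suppose that $I'$ is independent, $|I'|>|I|$, and no member of $I'\setminus I$ can be added to $I$. Then $I'\setminus I\subseteq Y$, so $|Y\setminus I'|<|Y\setminus I|=|\mathcal F^*|$. This contradicts (6) for $I'$, and proves the exchange property.

Similarly, suppose that $|X|\le k$ and that $I$ is a maximal independent subset of $X$. Then $X\setminus I\subseteq Y\setminus I$, which has fewer than $2m$ elements.

For the last statement, the family $\{H_1^t,\dots,H_j^t\}$ shows that $\rho(H_j^t)\le|H_j^t|-j$. Given $i\in H_j^t$, form $I$ by removing from $H_j^t$ the bidder $i$ and $j-1$ other bidders of $H_1^t$. Then (6) holds for every subfamily of $\{H_1^t,\dots,H_j^t\}$. Every other hidden set has $\Omega(k)$ elements outside $H_j^t$, so (6) holds for all other families too. Thus $I$ is a basis of $H_j^t$ that omits $i$, and so $i$ lies on a circuit in $H_j^t$. □

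**LEMMA 5.2.** *Let $r_i=0$ for $i\in S$ and $r_i=1$ for $i\notin S$. In a good draw, every round $t$ has*
$$\mathrm{Rev}(\mathbf r,\mathbf v^t)\ge\delta k\Big(1+\frac{(m-2)(1-e^{-1/m})}{e}\Big)-3\xi k-2m .$$

PROOF. Drop the superscript $t$. The set $X_s$ of Lemma 2.3 contains $G$ for all $s\le1$. By Lemma 5.1, it also contains $H_j$ for $s\le\delta/a_j$. The rank bound in Lemma 5.1 applies to $G$ and to each $G\cup H_j$. With $H_0=\emptyset$, integrating over $s$ gives
$$\mathrm{Rev}(\mathbf r,\mathbf v)\ge|G|-2m+\sum_{j=1}^{m-1}\frac\delta{a_j}\big(|H_j|-|H_{j-1}|\big).$$
Replace each cardinality by its mean, at a total cost of at most $3\xi k$. Then $|G|$ contributes $(1-1/e)\delta k$, and the term $j=1$ contributes $\delta k/e$. Each of the other $m-2$ terms contributes $\delta k(1-e^{-\delta})/e$. □

### 5.2. The Online Lower Bound

**THEOREM 5.3.** *For every $\alpha>\frac e{e+1}$ there is a $c>0$ with the following property. Let $n$ be a sufficiently large multiple of $100$, and let $T\le2^{cn}$. Consider a randomized online algorithm that, on every matroid, runs truthful mechanisms and makes at most $2^{cn}$ oracle queries. Its $\alpha$-regret is at least $cn$ on some matroid and some sequence of $T$ profiles.*

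PROOF. Let the *actual* matroid be the one above if the draw is good, and the uniform matroid of rank $k$ otherwise. We compare the algorithm's run on the actual matroid with a *reference* run on the uniform matroid, using the same profiles and the same coins.

In the reference run, the mechanism of round $t$ is independent of $\mathbf v^t$. Once the other bids are fixed, it is a truthful mechanism for the single bidder $i$, so it earns no more from her than the best posted price [Myerson 1981]. A price $z$ sells with probability at most $\delta/(100z)$. The reference run therefore earns at most $n\delta/100=\delta k$ per round in expectation.

The two runs agree until some query receives different answers. By (6), such a query $X$ has $|X|\le k$ and $|H_1^t\setminus X|<4m$ for some $t$.

Condition on the coins and on values $x_i^t$ that satisfy condition 3. This fixes the queries of the reference run, and leaves the distribution of $S$ unchanged. For each query $X$ with $|X|\le k$ and each $t$, at least $\delta k/2$ bidders outside $X$ have $x_i^t\le a_1$. Each of them is in $H_1^t$ independently with probability $1/e$. So $|H_1^t\setminus X|<4m$ with probability $e^{-\Omega(k)}$. For small enough $c$, a union bound over queries and rounds shows that the runs differ with probability $e^{-\Omega(k)}$.

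The revenue of a round lies in $[0,n]$. So the expected average revenue of the actual run is at most $\delta k+o(1)$, and this remains true conditioned on a good draw. Fix a good draw on which this bound holds.

As $m\to\infty$, the factor in parentheses in Lemma 5.2 tends to $1+1/e$, which exceeds $1/\alpha$. Taking $m$ large and then $\xi$ small makes the $\alpha$-regret on this draw $\Omega(k)$. Decreasing $c$ if necessary completes the proof. □

### 5.3. The Batch Lower Bound

**COROLLARY 5.4.** *For every $\alpha>\frac e{e+1}$ there is a $c>0$ such that the following holds for all sufficiently large multiples $n$ of $100$. Suppose that a batch learner outputs a truthful mechanism, and uses at most $2^{cn}$ samples and oracle queries, counting the queries of that mechanism. Then for some matroid and some distribution $F$, its expected revenue is at most $\alpha\sup_{\mathbf r}\mathbb E_{\mathbf v\sim F}\,\mathrm{Rev}(\mathbf r,\mathbf v)-cn$.*

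PROOF. Take $c$ to be half of the constant in Theorem 5.3. Use the same construction with $T=\lfloor2^{2cn}\rfloor$, and let $F$ be uniform over the $T$ profiles.

With probability $1-e^{-\Omega(n)}$, the test profile has a different index from every sample. In that case it is independent of the mechanism output by the reference run. So the reference run has expected revenue at most $\delta k+o(1)$. The comparison between the two runs and the use of Lemma 5.2 are unchanged. □
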